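\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}

\title{On redundancy of patterns when the alphabet is a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strings drawn i.i.d.\ from an arbitrary distribution over a countable alphabet cannot be compressed universally. Their \emph{patterns}, which record only which positions hold equal symbols, can. We ask how much more can be recorded. The alphabet is the vertex set of a graph from a known class, the distribution is arbitrary, and the pattern also records which positions hold adjacent symbols. The redundancy is then finite at every blocklength, but need not be sublinear.

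For classes closed under topological minors, we determine when the per-symbol redundancy vanishes in each of the three standard formulations. It vanishes in the worst case exactly when the class excludes a \emph{path} as a minor. It vanishes in expectation, uniformly over sources, exactly when the class excludes a \emph{tree}. It vanishes in expectation for each source separately exactly when the class excludes \emph{some graph}. For the graphs of pathwidth at most $w$, with $w$ fixed, the minimax expected redundancy has order $n/(\log^{(2w)}n)^{2/3}$, where the logarithm is iterated $2w$ times. Their worst-case redundancy has order $n$ as soon as $w\ge1$.

Two further results need only closure under vertex deletion. The worst-case redundancy is sublinear exactly for classes of bounded shrub-depth. For classes of bounded degree with at most exponentially many graphs of each order, sublinear expected redundancy is equivalent to a condition on site percolation.
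\end{abstract}

In language modeling and other large alphabet problems, a sample may never show most of the symbols. Those it does show are seldom unrelated. Words are linked in a taxonomy, strings extend one another, and quantized measurements have neighbors. A description of the data should keep such relations if it can afford to.

Universal compression measures the price by the \emph{redundancy}, the excess description length caused by not knowing the source. Over a countable alphabet the class of all i.i.d.\ sources has infinite redundancy~\cite{Kie78}. One must therefore restrict either the sources or the description.

\paragraph{Restricted sources}
If a class of distributions has finite worst-case redundancy for one letter, its length-$n$ worst-case redundancy is $o(n)$~\cite{BGG09}. Hosseini and Santhanam~\cite{HS14} showed that the corresponding statement for expected redundancy is false: it can be finite and still grow linearly. They later identified the slope as the \emph{tail redundancy} of the class~\cite{HS22}. Thus finiteness does not decide whether the per-symbol cost vanishes, and the answer depends on the formulation.

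\paragraph{Restricted descriptions}
Patterns have sublinear redundancy with no assumption on the distribution~\cite{OSZ04}. The order is $n^{1/3}$ up to logarithmic factors, both in expectation and in the worst case~\cite{ADO12,ADJOS13}. \emph{Shapes}, which also keep the relative magnitude of the symbols, have linear worst-case redundancy~\cite{OS04}.

\paragraph{Unlabeled structures}
Choi and Szpankowski~\cite{CS12} studied the compression of random graphs up to isomorphism. Braunfeld~\cite{Bra22} described the subexponential growth rates for the number of unlabeled substructures of an $\omega$-categorical structure, and found a hierarchy of iterated logarithms. Such counts bound the worst-case redundancy from above. They cannot explain a sublinear expected redundancy when the worst-case redundancy is linear.

\medskip
We take the question of~\cite{HS14} from restricted sources to restricted descriptions. Let the pattern retain a graph on the symbols. When does its per-symbol redundancy vanish?

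For classes closed under topological minors, which include the minor-closed classes, the three formulations of universal compression correspond to three basic thresholds of graph minor theory (Theorem~\ref{thm:main}). Worst-case compression is possible exactly when a path is excluded, strong compression exactly when a tree is excluded, and weak compression exactly when some graph is excluded.

The middle statement is the main one. Take the integers, with consecutive integers adjacent. The counts along a path can be read in order, so the worst-case redundancy is linear. A random sample, however, misses some symbols. The path falls into pieces whose order the pattern does not record, and the expected redundancy is sublinear. On a binary tree, a source can protect the few vertices near the root at little cost, and the expected redundancy is linear. For the graphs of pathwidth at most $w$ we find its exact order, $n/(\log^{(2w)}n)^{2/3}$ (Theorem~\ref{thm:pw}).

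Theorems~\ref{thm:worst} and~\ref{thm:perc} concern classes that are closed only under vertex deletion. The first settles the worst case for all of them, using the obstructions to bounded shrub-depth found by M\"ahlmann~\cite{Mah25}. The second gives a percolation criterion for strong compression under bounded degree and at most exponential growth.

We borrow the counting of profiles from~\cite{OSZ04}, and Poisson sampling and the square-root scale for counts from~\cite{ADO12,ADJOS13}. The observation that unordered pieces must have length about $\log n$ to carry information at a positive rate is familiar from torn-paper coding~\cite{SV21}.

\section{Notation and background}

Logarithms are natural. We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, with $k=0$ giving the identity, and $[k]=\{1,\dots,k\}$.

\subsection{Redundancy}

A \emph{class} $\cG$ is a collection of finite simple graphs, containing the one-vertex graph, that is closed under isomorphism and vertex deletion. A \emph{source} is a pair $(G,p)$. Here $G$ is a finite or countable graph whose finite induced subgraphs lie in $\cG$, and $p$ is any distribution on its vertices. The \emph{pattern} $\Psi(x^n)$ states, for all $i<j$, whether $x_i$ and $x_j$ are equal, adjacent or neither. For edgeless graphs this is the usual pattern.

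Let $p(\psi)$ be the probability of a length-$n$ pattern $\psi$ under i.i.d.\ sampling. The \emph{strong} (expected) and \emph{worst-case} redundancies are
\[
R_n=\inf_q\sup_{(G,p)}\sum_\psi p(\psi)\log\frac{p(\psi)}{q(\psi)},
\qquad
\hat R_n=\inf_q\sup_{(G,p)}\max_\psi\log\frac{p(\psi)}{q(\psi)} .
\]
Both are nondecreasing in $n$. There are at most $3^{\binom n2}$ patterns, so $R_n\le\hat R_n\le n^2$. The class is \emph{weakly compressible} if there are distributions $q_n$ with $\sum_\psi p(\psi)\log(p(\psi)/q_n(\psi))=o(n)$ for every source.

The pattern distribution of any source is a limit of those of finite sources. Hence only finite sources matter for $R_n$ and $\hat R_n$. In particular, a single known countable graph has the same $R_n$ and $\hat R_n$ as the class of its finite induced subgraphs. The redundancy-capacity theorem and Shtarkov's formula (see~\cite{MF98}) give
\begin{equation}\label{eq:cap}
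R_n=\sup I(\theta;\Psi(X^n)),\qquad
\hat R_n=\log\sum_\psi\sup_{(G,p)}p(\psi),
\end{equation}
where $\theta$ ranges over random choices among finitely many finite sources.

\subsection{Profiles and Poisson sampling}

The \emph{profile} of a string is the isomorphism type of the graph induced on its distinct symbols, with each vertex labeled by its count. Patterns with the same profile differ by a permutation of positions, so they are equally likely under every source. We may therefore replace patterns by profiles in~\eqref{eq:cap}.

Give the vertices of $G\in\cG$ \emph{intensities} $\lambda_x\ge0$, with sum $|\lambda|$. Under \emph{Poisson sampling} the counts $M_x\sim\mathrm{Poi}(\lambda_x)$ are independent, $x$ is \emph{observed} if $M_x>0$, and $\Phi$ denotes the resulting profile. The observed vertices form a site percolation with retention probabilities $1-e^{-\lambda_x}$. Put
\[
\cI(s)=\sup I(\theta;\Phi),
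\]
where $\theta$ chooses among finitely many pairs $(G,\lambda)$ with $G\in\cG$ and $|\lambda|\le s$.

\begin{lemma}\label{lem:poi}
For every class, $\cI(n/2)-O(\log n)\le R_n\le2\cI(n)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $N$ be the total count. Given $\theta$ and $N=k$, the profile is that of $k$ i.i.d.\ draws. If $|\lambda|\le n/2$, then
\[
I(\theta;\Phi)\le H(N)+\E R_N\le1+\log(1+n)+R_n+\E[N^2;N>n],
\]
and the last term is bounded. For the other inequality, take any prior on sources and set $\lambda=np$. Then $N$ is independent of $\theta$ and $\Pr(N\ge n)\ge1/2$, so $I(\theta;\Phi)\ge\frac12I(\theta;\Psi(X^n))$.
\end{proof}

We use three elementary inequalities. The Chernoff bound and $m\log(m/\lambda)-m+\lambda\ge(\sqrt m-\sqrt\lambda)^2$ give, for $M\sim\mathrm{Poi}(\lambda)$,
\begin{equation}\label{eq:tail}
\Pr\big(|\sqrt M-\sqrt\lambda|\ge y\big)\le2e^{-y^2}.
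\end{equation}
For any discrete random variable $Y$,
\begin{equation}\label{eq:side}
I(\theta;\Phi)\ge I(\theta;Y)-H(Y\mid\Phi).
\end{equation}
Finally, if $\xi$ has at most $Q$ values and can be guessed from $Y$ with success probability $\pi$, then Fano's inequality gives $H(\xi\mid Y)\le\log2+(1-\pi)\log Q$.

\subsection{Minors, pathwidth and shrub-depth}

A graph $F$ is a \emph{minor} of $G$ if it arises from a subgraph of $G$ by contracting edges. It is a \emph{topological minor} if some subgraph of $G$ is a subdivision of $F$. A class \emph{excludes} $F$ if $F$ is a minor of none of its members. A graph is \emph{subcubic} if its degrees are at most three.

Number the vertices of a graph $1,2,\dots$, and call $u$ \emph{active} at time $t$ if $u\le t$ and $u$ has a neighbor greater than $t$. The \emph{pathwidth} is the least $w$ for which some numbering has at most $w$ active vertices at all times~\cite{Kin92}. Let $\cW_w$ be the class of graphs of pathwidth at most $w$. Thus $\cW_0$ consists of the edgeless graphs, and $\cW_1$ contains the paths.

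A single vertex has \emph{SC-depth} $0$. A graph has SC-depth at most $d$ if it arises from a disjoint union of graphs of SC-depth at most $d-1$ by complementing adjacency inside one vertex subset. A class has \emph{bounded shrub-depth} if and only if its SC-depth is bounded~\cite{GHN12}.

We need two families of graphs. A \emph{flipped half-graph of order $t$} has vertices $a_1,\dots,a_t,b_1,\dots,b_t$. Each side is a clique or an independent set, and the edges between the sides are either the pairs $a_ib_j$ with $i\le j$ or those with $i>j$. A \emph{flipped $3P_t$} has vertex set $[3]\times[t]$ and is specified by a symmetric binary $t\times t$ matrix $F$. Distinct vertices $(i,j)$ and $(i',k)$ are adjacent when $F(j,k)+\mathbf 1\{i=i',\,|j-k|=1\}$ is odd.

We use the following known results.
\begin{itemize}
\item[(G1)] A class that excludes a tree has bounded pathwidth~\cite{RS83}.
\item[(G2)] A subcubic minor of a graph is also a topological minor~\cite[Section~1.7]{Die}.
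\item[(G3)] A class that excludes some graph has \emph{at most exponential growth}: for some $b$ and all $k$, it has at most $b^k$ isomorphism types on $k$ vertices~\cite{AFS12}.
\item[(G4)] A class that excludes a path has bounded tree-depth, and hence bounded shrub-depth~\cite{GHN12}.
\item[(G5)] A class has unbounded shrub-depth if and only if, for every $t$, it contains a flipped half-graph of order $t$ or a flipped $3P_t$~\cite[Theorem~1.1]{Mah25}.
\end{itemize}

\section{Worst-case redundancy and shrub-depth}

\begin{theorem}\label{thm:worst}
If $\cG$ has bounded shrub-depth, then $\hat R_n=o(n)$. Otherwise $\hat R_n\ge cn$ for all large $n$, where $c>0$ is absolute.
\end{theorem}
\begin{proof}
Fix $0<z<1$. Consider the isomorphism types of graphs of SC-depth at most $d$ whose vertices carry a positive count and one of $r$ colors. Let $Z_d(r)$ be the sum of $z^{\text{total count}}$ over these types. Then $Z_0(r)=rz/(1-z)$. A type of depth at most $d$ is determined by a multiset of types of depth at most $d-1$ with one extra bit per vertex. Since $-\log(1-y)\le y/(1-z)$ for $0\le y\le z$,
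\[
Z_d(r)\le\exp\big(Z_{d-1}(2r)/(1-z)\big)<\infty .
\]
This holds for every $z<1$. A class of bounded shrub-depth therefore has $e^{o(n)}$ profiles of length $n$, and~\eqref{eq:cap} gives $\hat R_n=o(n)$.

For the converse, we show that each graph in (G5) has a coloring with at most three colors that at most eight automorphisms preserve. Color a flipped half-graph by its sides. The vertices of one side have different numbers of neighbors on the other, so only the identity preserves the coloring.

In a flipped $3P_t$, give $(i,j)$ color $i$. A color-preserving automorphism is a triple of permutations $\pi_1,\pi_2,\pi_3$ of $[t]$, and $F(\pi_ij,\pi_{i'}k)=F(j,k)$ whenever $i\ne i'$. Taking $(i,i')=(1,3)$ and $(2,3)$ shows that rows $\pi_1j$ and $\pi_2j$ of $F$ agree. Hence
\[
F(\pi_1j,\pi_1k)=F(\pi_2j,\pi_1k)=F(j,k).
\]
As $\pi_1$ also preserves adjacency within color $1$, it preserves the relation $|j-k|=1$. It is thus the identity or the reversal, and the same holds for $\pi_2$ and $\pi_3$.

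Take such a graph in $\cG$, with $N\in\{2t,3t\}$ vertices. Allow a vertex of color $i$ any count in $(256(i-1),256i]$. This gives at least $256^N/8$ profiles. A count vector $(m_x)$ with sum $k$ has, under its own empirical distribution, probability
\[
\frac{k!}{k^k}\prod_x\frac{m_x^{m_x}}{m_x!}\ge\prod_x\frac{e^{-m_x}m_x^{m_x}}{m_x!}\ge(e\sqrt{768})^{-N}.
\]
Since $256/(e\sqrt{768})>e$, we get $\sum_{k\le768N}e^{\hat R_k}\ge e^N/8$. So $\hat R_{768N}\ge N-\log(6144N)$. Now take $t=\lfloor n/2304\rfloor$.
\end{proof}

\section{Strong redundancy}

\subsection{Counterexamples}

We begin with sources whose samples stay largely connected.

\paragraph{Construction}
Take the complete binary tree with $m=2^h$ leaves, possibly with extra edges between leaves. Give every vertex at height $j\ge1$ intensity $4j$. These intensities sum to at most $8m$. All proper ancestors of a given leaf are observed with probability at least $1-\sum_{j\ge1}e^{-4j}>0.98$.

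Call a vertex \emph{anchored} if it and all its ancestors are observed. Let $Y$ list the anchored vertices by their positions in the tree, with their counts and the edges among them. To recover $Y$ from $\Phi$, it suffices to label each vertex of $\Phi$ as the root, an anchored left child, an anchored right child, or unanchored. Indeed, in the anchored subgraph the parent of a vertex is its only neighbor closer to the root. Therefore
\begin{equation}\label{eq:anchor}
H(Y\mid\Phi)\le2m\log4 .
\end{equation}

\begin{proposition}\label{prop:tree}
There is an absolute $c>0$ such that, for all large $n$:
\begin{itemize}
\item[(a)] if $\cG$ contains all complete binary trees, then $R_n\ge cn$;
\item[(b)] if $\cG$ contains all subcubic graphs, then $R_n\ge cn\log n$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Add no edges. Give leaf $x$ intensity $16\theta_x^2$, where the $\theta_x$ are independent and uniform on $[256]$. By~\eqref{eq:tail}, with probability more than $3/4$ the leaf is anchored and $\theta_x$ is the integer nearest to $\sqrt{M_x}/4$. Fano's inequality gives
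\[
I(\theta;Y)\ge m\big(\tfrac34\log256-\log2\big)=5m\log2 .
\]
By~\eqref{eq:side} and~\eqref{eq:anchor}, $I(\theta;\Phi)\ge m\log2$.

(b) Give each leaf intensity $4$. Add a uniformly random perfect matching $\theta$ between the left and right halves of the leaves. The graph is subcubic. A left leaf and its partner are both anchored with probability more than $0.9$, and then $Y$ reveals the partner. Hence
\[
I(\theta;\Phi)\ge\log(m/2)!-\tfrac m2(\log2+0.1\log m)-2m\log4=0.45\,m\log m-O(m).
\]

In both cases the total intensity is $O(m)$, and $m$ is an arbitrary power of two. Lemma~\ref{lem:poi} completes the proof.
\end{proof}

\subsection{Sufficient condition}

We now show that bounded pathwidth gives sublinear redundancy. The first step replaces each count by a \emph{mark}, which keeps all the information about the intensity and is cheaper to describe.

\begin{lemma}\label{lem:mark}
For every $\lambda\ge0$, a count $M\sim\mathrm{Poi}(\lambda)$ can be coupled with a mark $J$ as follows. The mark is blank if $M=0$, and otherwise $J=(v,j)$ with $v=\lfloor\sqrt M\rfloor$ and $j\in\mathbb Z$. The law of $M$ given $J$ does not depend on $\lambda$. With $g(v,j)=v^22^{|j|}$ and $g(\mathrm{blank})=0$, we have $\E g(J)\le A\lambda$ for an absolute constant $A$.
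\end{lemma}
\begin{proof}
Write $M=v^2+t$ with $0\le t\le2v$, and put $\rho=\lambda/v^2$. If $\rho\ge1$, draw $j\sim\mathrm{Bin}(t,1-1/\rho)$. If $\rho<1$, draw $-j\sim\mathrm{Bin}(2v-t,1-\rho)$. In the two cases the joint probability of $(M,J)$ is
\[
e^{-\lambda}\lambda^{v^2}(\rho-1)^j\cdot\frac{v^{2t}}{M!}\binom tj
\qquad\text{and}\qquad
e^{-\lambda}\lambda^{v^2}(1-\rho)^{|j|}\rho^{2v-|j|}\cdot\frac{v^{2t}}{M!}\binom{2v-t}{|j|}.
\]
The factors that involve $t$ do not involve $\lambda$, and they agree at $j=0$. This proves the claim about the conditional law.

Each binomial has at most $2v$ trials. Its success probability is $|\lambda-v^2|/\max(\lambda,v^2)\le2|\sqrt\lambda-v|/v$. Thus $\E[2^{|j|}\mid M]\le e^{4|\sqrt\lambda-v|}$, and
\[
\E g(J)\le e^4\,\E\big[Me^{4|\sqrt M-\sqrt\lambda|}\big]
=e^4\lambda\,\E e^{4|\sqrt{M+1}-\sqrt\lambda|}
\le e^8\lambda\,\E e^{4|\sqrt M-\sqrt\lambda|}.
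\]
The last expectation is bounded uniformly in $\lambda$ by~\eqref{eq:tail}.
\end{proof}

Next we cut a graph into a chain of narrower parts.

\begin{lemma}\label{lem:chain}
Let $G\in\cW_w$ with $w\ge1$. Its vertices have a partition $V_1,\dots,V_k$, with subsets $S_i\subseteq V_i$ of size at most $w$, such that $G[V_i]\in\cW_{w-1}$ and every edge between different parts joins $S_i$ to $V_{i+1}$ for some $i$.
\end{lemma}
\begin{proof}
Take a numbering with at most $w$ active vertices at all times, and let $t_0=0$. Given $t_i$, let $S_i$ be the set of vertices active at time $t_i$. If vertices remain, let $t_{i+1}$ be the largest number among $t_i+1$ and the neighbors of $S_i$, and put $V_{i+1}=(t_i,t_{i+1}]$.

A vertex at most $t_i$ has no neighbor beyond $t_{i+1}$. This gives $S_{i+1}\subseteq V_{i+1}$ and the claim about edges. If $|V_{i+1}|>1$, some $u\in S_i$ is adjacent to $t_{i+1}$. Then $u$ is active at all times in $[t_i,t_{i+1})$, so at most $w-1$ vertices of $V_{i+1}$ are active at these times.
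\end{proof}

A \emph{type} is an isomorphism class of finite graphs whose vertices carry a color from $[r]$ and a nonblank mark. A mark $(v,j)$ has \emph{size} $\sigma=v+|j|$, a blank has size $0$, and the size of a type is the sum over its vertices. Since $\sigma\le g$ and $\sigma^2\le3g$,
\begin{equation}\label{eq:mom}
\E\sigma(J)\le A\lambda,\qquad\E\sigma(J)^2\le3A\lambda .
\end{equation}
A \emph{code} is a length function $\ell$ with $\sum e^{-\ell}\le1$.

There are at most $(r2^{2w+3})^s$ types of size $s$ and pathwidth at most $w$. To see this, list the vertices in order. Record for each its color, its neighbors among the active vertices, and which of the at most $w+1$ candidates are active afterwards. The sizes of the marks form a composition of $s$, and there are at most $2^\sigma$ marks of size $\sigma$. The bound follows. In particular, the nonempty types have a \emph{plain code} whose length is a constant, depending on $w$ and $r$, times the size.

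\begin{proposition}\label{prop:code}
For all $w\ge0$ and $r\ge1$ there is $K=K(w,r)\ge1$ with the following property. For each $0<\beta\le1$ there is a code $\ell$ on types such that, for every $r$-colored $G\in\cW_w$ and all intensities $\lambda$, the type $W$ of the observed subgraph, with marks drawn independently as in Lemma~\ref{lem:mark}, satisfies
\[
\E\ell(W)\le K\beta\Big(|\lambda|+\exp^{(2w)}\big(K\beta^{-3/2}\big)\Big).
\]
\end{proposition}
\begin{proof}
We use induction on $w$. For $w=0$ a type is a multiset of colored marks. Define
\[
\ell(W)=\sum_{x\in W}\log\big(1+\beta g(J_x)\big)+r\sum_{v\ge1}\sum_{j\in\mathbb Z}\log\Big(1+\frac1{\beta g(v,j)}\Big).
\]
Then $e^{-\ell}$ is a product of geometric distributions for the multiplicities, so $\ell$ is a code. The first sum has mean at most $A\beta|\lambda|$. Since $\int_0^\infty\log(1+y^2/v^2)\,dv=\pi y$, the second term is at most
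\[
r\pi\beta^{-1/2}\sum_j2^{-|j|/2}\le19r\beta\cdot\beta^{-3/2}.
\]

Now let $w\ge1$, and partition $G$ as in Lemma~\ref{lem:chain}. Number the elements of each $S_i$. Extend the color of each $x\in V_i$ by two items: its number in $S_i$ (zero if it has none), and the set of numbers of its neighbors in $S_{i-1}$. There are $r'=r(w+1)2^w$ extended colors, and they determine the edges between consecutive parts. Put
\[
K'=K(w-1,r'),\quad a=\exp^{(2w-2)}(K'\beta^{-3/2}),\quad B=\lceil ae^a\rceil,\quad L=\lceil a^3B\rceil .
\]
Note that $a\ge1/\beta$. Below, $C$ denotes constants depending only on $w$ and $r$.

Let $\mu_i$ be the total intensity of $V_i$. Call $V_i$ \emph{light} if $\mu_i\le a$ and \emph{heavy} otherwise. Let $\sigma_i$ be the size of its observed type, and let $\Sigma=\sum_i\sigma_i$. A part is \emph{occupied} if $\sigma_i>0$. A \emph{piece} is a maximal run of consecutive occupied parts. No edges join different pieces. A piece is \emph{short} if its size is at most $L$, and \emph{long} otherwise.

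\emph{The description.} First, for each nonempty type of size at most $L$ and pathwidth at most $w$, give the number $k$ of short pieces of that type. A geometric code does this with length at most $\beta k+\log(2/\beta)$. Then list the long pieces part by part, with extended colors. Use the plain code for light parts and the code from the induction for heavy parts. Four flags, each of length $\log4$, announce a light part, a heavy part, the end of a piece, and the end of the list.

These descriptions satisfy Kraft's inequality. Each determines $W$ without knowledge of $G$ or $\lambda$: join consecutive parts as their colors prescribe, and take the disjoint union of the pieces. Let $\ell(W)$ be the least length of a description of $W$.

\emph{Short pieces and heavy parts.} There are at most $\Sigma$ pieces, and $\E\Sigma\le A|\lambda|$. The short pieces and the final flag therefore cost at most
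\[
A\beta|\lambda|+C^L\log(2/\beta)+\log4\le A\beta|\lambda|+\beta\exp^{(2)}(Ca)
\]
in expectation. A heavy part has expected code length at most $K'\beta(\mu_i+a)\le2K'\beta\mu_i$. It accounts for at most two flags, and $\beta\mu_i>1$. So the heavy parts cost at most $C\beta|\lambda|$ in total.

\emph{Light parts in long pieces.} Each costs at most $C\sigma_i$, flags included. Call a light part \emph{crowded} if the $B$ light parts before it exist and are all occupied, or the same holds for the $B$ light parts after it. This event is independent of the part's own size. A light part is unoccupied with probability at least $e^{-a}$, so the event has probability at most
\[
2(1-e^{-a})^B\le2e^{-a}\le2/a .
\]
In a piece with at least $2B$ light parts, all of them are crowded. Hence every piece has fewer than $2B$ uncrowded light parts. There are at most $\Sigma/L$ long pieces. The total size of the light parts in long pieces is thus at most
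\[
\sum_{i\text{ light}}\sigma_i\mathbf 1\{i\text{ crowded}\}
+\sum_{i\text{ light}}\sigma_i\mathbf 1\{\sigma_i>a^2\}
+\frac{2Ba^2\Sigma}{L}.
\]
The first and third terms each have mean at most $2A|\lambda|/a$. For a light part, \eqref{eq:mom} gives $\E\sigma_i^2\le3A\mu_i+A^2\mu_i^2\le Ca\mu_i$. The second term therefore has mean at most $C|\lambda|/a$. As $1/a\le\beta$, these parts cost at most $C\beta|\lambda|$.

Altogether $\E\ell(W)\le C\beta|\lambda|+\beta\exp^{(2)}(Ca)$. Since $C\exp^{(k)}(y)\le\exp^{(k)}(Cy)$ for $C,y\ge1$, this completes the induction.
\end{proof}

The bound has the right order for every $w$.

\begin{theorem}\label{thm:pw}
For each fixed $w\ge0$ there are $c_w,C_w>0$ such that, for all large $n$,
\[
\frac{c_w\,n}{(\log^{(2w)}n)^{2/3}}\le R_n(\cW_w)\le\frac{C_w\,n}{(\log^{(2w)}n)^{2/3}} .
\]
\end{theorem}
\begin{proof}
Write $\cI_w$ for the function $\cI$ of the class $\cW_w$. By Lemma~\ref{lem:poi} it is enough to prove these bounds for $\cI_w(n)$.

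\emph{Upper bound.} Given the marks, the counts are independent and their laws do not depend on the source. So $\theta\to W\to\Phi$ is a Markov chain, and $I(\theta;\Phi)\le H(W)\le\E\ell(W)$. Proposition~\ref{prop:code}, with $r=1$ and $\beta=(K/\log^{(2w)}n)^{2/3}$, gives $\cI_w(n)\le2K\beta n$.

\emph{Lower bound for $w=0$.} This order is known for ordinary patterns~\cite{ADO12}; here is a short proof. Give vertex $v\in[m]$ intensity $16v^2\theta_v$, for independent fair bits $\theta_v$. Guess $\theta_v=1$ if some count $M$ satisfies $|\sqrt M-4v|<2$. These windows are disjoint. A vertex with $\theta_v=1$ misses its window with probability at most $2e^{-4}$, and then spoils at most two guesses. The expected fraction of wrong guesses is thus at most $2e^{-4}$, whose binary entropy is less than $0.16$. By concavity of entropy, $I(\theta;\Phi)\ge m(\log2-0.16)\ge m/2$. As $|\lambda|\le16m^3$, we get $\cI_0(s)\ge cs^{1/3}$ for large $s$.

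\emph{Lower bound for $w\ge1$.} Put
\[
m=\lceil\log n\rceil,\qquad s=\log(2m),\qquad k=\lfloor n/(2sm)\rfloor .
\]
Take a prior over $\cW_{w-1}$ with total intensity at most $s$ and information $\iota\ge\cI_{w-1}(s)/2$. Let $\theta$ consist of $km$ independent draws from it, which we call \emph{blocks}. Give each block a new vertex, its \emph{hub}, of intensity $s$ and adjacent to the whole block. Join the hubs into $k$ disjoint paths of $m$ hubs each. Numbering each hub just before its block, in order along the paths, shows that the graph is in $\cW_w$. The total intensity is at most $2skm\le n$.

Call a path \emph{intact} if all its hubs are observed. This has probability at least $1-me^{-s}=1/2$, independently of $\theta$ and of the counts in the blocks. Let $Y$ give the indices of the intact paths and, in order, the profiles of their blocks. Then $I(\theta;Y)\ge km\iota/2$.

Let $\nu$ be the number of observed vertices, so $\E\nu\le km(s+1)$. To recover $Y$ from $\Phi$, first select the hubs of the intact paths. There are at most $\binom{\nu+km}{km}$ choices. Then give each selected path its index and direction, in at most $(2k)^k$ ways. The observed block of a selected hub consists of its unselected neighbors. By Jensen's inequality and $\log k\le m$,
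\[
H(Y\mid\Phi)\le km\log\big(e(s+2)\big)+k\log(2k)\le km\big(\log(s+2)+3\big).
\]
Since $\iota\ge\cI_0(s)/2\ge cs^{1/3}/2$, this is $o(km\iota)$. So~\eqref{eq:side} gives, for large $n$,
\[
\frac{\cI_w(n)}{n}\ge c'\,\frac{\cI_{w-1}(s)}{s}
\]
with $c'>0$ absolute. As $s\sim\log\log n$, the lower bound follows by induction.
\end{proof}

\subsection{Percolation}

Both preceding subsections depend on whether the sample stays connected. For classes of bounded degree and at most exponential growth, this gives an exact criterion. Let $P_\epsilon(n)$ be the supremum, over $G\in\cG$ and $|\lambda|\le n$, of the expected number of vertices in components of the observed graph that have at least $\epsilon\log n$ vertices. Call these components \emph{large}.

\begin{theorem}\label{thm:perc}
Suppose $\cG$ has degrees at most $\Delta$ and at most exponential growth. Then $R_n=o(n)$ if and only if $P_\epsilon(n)=o(n)$ for every $\epsilon>0$. Necessity does not require the growth assumption.
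\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let there be at most $b^k$ graphs on $k$ vertices. There are then at most $b(b+1)^{t-1}$ profiles of total count $t$. With $\delta=1/(2\log(b+1))$, at most $\sqrt n$ nonempty profiles have total count at most $\delta\log n$. Under any prior with $|\lambda|\le n$, the numbers of components with these profiles have joint entropy $O(\sqrt n\log n)$.

Let the remaining components have $k$ vertices in all. Each of them is large or has average count above $\delta/\epsilon$. So $\bar k=\E k\le P_\epsilon(n)+\epsilon n/\delta$. Given $k$ and their total count $t$, their union has at most $b^k\binom tk\le(bet/k)^k$ possible profiles. The function $k\log(bet/k)$ is jointly concave, and hence
\[
H(\Phi)\le O(\sqrt n\log n)+\bar k\log(ben/\bar k).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ gives $\cI(n)=o(n)$.

\emph{Necessity.} Suppose that for some $\epsilon,\gamma>0$ and infinitely many $n$, a pair $(G,\lambda)$ with $|\lambda|\le n$ has on average at least $\gamma n$ vertices in large components. Put $\eta=\gamma/(2\Delta)$ and $U=\{x:\lambda_x\ge\eta\}$, so $|U|\le n/\eta$. The expected number of observed vertices outside $U$ with an observed neighbor is at most
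\[
\sum_{x\notin U}\sum_{y\sim x}\lambda_x\lambda_y\le\eta\Delta n=\gamma n/2 .
\]
Thus on average at least $\gamma n/2$ vertices of $U$ lie in large components. Raising intensities preserves this.

Choose $\kappa$ with $2e^{-\kappa^2/4}\le\gamma\eta/4$. Raise the intensity of each $x\in U$ to $(\sqrt{\lambda_x}+\kappa\theta_x)^2$, where the $\theta_x$ are independent and uniform on $[Q]$. Let $Y$ give the positions in $G$ and the counts of the vertices in large components that meet $U$. By~\eqref{eq:tail}, rounding $(\sqrt{M_x}-\sqrt{\lambda_x})/\kappa$ recovers on average at least $\gamma n/4$ of the $\theta_x$ from $Y$. Fano's inequality gives
\[
I(\theta;Y)\ge\tfrac14\gamma n\log Q-(n/\eta)\log2 .
\]

Let $\nu$ be the number of observed vertices, so $\E\nu\le n/\eta+n$. To recover $Y$ from $\Phi$, select one vertex of $U$ in each relevant component and name its position. Then locate the other vertices along spanning trees, with at most $\Delta$ choices each. This leaves at most $(2\Delta)^\nu|U|^{\nu/(\epsilon\log n)}$ possibilities. So $H(Y\mid\Phi)=O(n)$, with a constant independent of $Q$. For a large fixed $Q$, \eqref{eq:side} gives $I(\theta;\Phi)\ge n$, while the total intensity is $O(n)$. By Lemma~\ref{lem:poi}, $R_n$ is not $o(n)$.
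\end{proof}

For example, take the alphabet $\mathbb Z^d$ with nearest neighbors adjacent. For $d=1$, Theorem~\ref{thm:pw} gives $R_n=o(n)$. For $d\ge2$, site percolation has a supercritical phase~\cite{Gri99}. A large constant intensity on a box then puts a positive fraction of its vertices in large components, so $R_n$ is not $o(n)$.

\section{Redundancy and excluded minors}

\begin{theorem}\label{thm:main}
Let $\cG$ be closed under topological minors. There is an absolute $c>0$ such that the following hold, the lower bounds for all large $n$.
\begin{itemize}
\item[(i)] If $\cG$ excludes a path, then $\hat R_n=o(n)$. Otherwise $\hat R_n\ge cn$.
\item[(ii)] If $\cG$ excludes a tree, then $R_n=o(n)$. Otherwise $R_n\ge cn$.
\item[(iii)] If $\cG$ excludes some graph, then it is weakly compressible and $\hat R_n=O(n)$. Otherwise it is not weakly compressible and $R_n\ge cn\log n$.
\end{itemize}
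\end{theorem}
\begin{proof}
By (G2), every subcubic graph that $\cG$ does not exclude belongs to $\cG$.

(i) If a path is excluded, use (G4) and Theorem~\ref{thm:worst}. Otherwise $\cG$ contains all paths, and hence the disjoint union of three paths on $t$ vertices for every $t$. This is a flipped $3P_t$ with $F=0$, so (G5) and Theorem~\ref{thm:worst} apply.

(ii) If a tree is excluded, use (G1) and Theorem~\ref{thm:pw}. Otherwise $\cG$ contains all complete binary trees, and Proposition~\ref{prop:tree}(a) applies.

(iii) Suppose some graph is excluded, and take $b$ from (G3). Describe a profile by its number $k$ of vertices, its unlabeled graph, and its counts in a fixed vertex order. Share the resulting probability equally among the patterns with that profile. For every source and pattern,
\[
\log\frac{p(\psi)}{q_n(\psi)}\le\log n+k\log b+\log\binom nk\le\log n+k\log\frac{ben}k .
\]
This gives $\hat R_n=O(n)$. For a fixed source, $\E k/n\le\sum_x\min(1/n,p(x))\to0$. Jensen's inequality now gives weak compressibility.

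If no graph is excluded, then $\cG$ contains the class $\mathcal S$ of subcubic graphs, and Proposition~\ref{prop:tree}(b) gives the lower bound. Suppose that encoders $q_n$ nevertheless compress $\cG$ weakly. Let $G$ be the disjoint union of all finite subcubic graphs. For a distribution $p$ on $G$, let $D_n(p)$ be the expected redundancy of $q_n$. This function is lower semicontinuous in the $\ell_1$ metric. So the sets
\[
\{p:D_n(p)\le n\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,
\]
are closed, and they cover the complete metric space of distributions on $G$. By Baire's theorem one of them contains a ball. There are thus $p_0$, $\delta>0$ and $n_0$ with $D_n((1-\delta)p_0+\delta p)\le n$ for all $p$ and all $n\ge n_0$.

Take any finite prior $\theta$ on $p$, and sample from this mixture. Let $T$ be the set of positions drawn from $p$. It is independent of $\theta$, and $H(T)\le n\log2$. For large $n$ we have $|T|\ge k=\lfloor\delta n/2\rfloor$ with probability at least $1/2$. On that event, $T$ and $\Psi(X^n)$ determine the pattern $\Psi_k$ of $k$ independent draws from $p$. Hence
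\[
n\ge I(\theta;\Psi(X^n))\ge\tfrac12I(\theta;\Psi_k)-n\log2 .
\]
Taking the supremum over priors gives $R_k(\mathcal S)\le4n=O(k)$. This contradicts Proposition~\ref{prop:tree}(b).
\end{proof}

All three thresholds are distinct. For $w\ge1$ the class $\cW_w$ has sublinear strong redundancy and worst-case redundancy of order $n$. Forests and planar graphs are weakly compressible, and both their redundancies have order $n$. Subcubic graphs are not even weakly compressible.

The sufficient conditions in Theorem~\ref{thm:main} hold for every class, since closure under topological minors is used only for the converses. Without that closure, Theorem~\ref{thm:worst} still settles the worst case. For strong redundancy, Theorem~\ref{thm:perc} covers bounded degree with at most exponential growth, and we do not have a structural criterion for arbitrary classes.

\end{document}
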